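# Sharp Complexity of Trace-Norm Multitask Predictors and the Norm of a Matrix with Independent Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rademacher complexity of a trace-norm ball of multitask predictors is the expected operator norm of a random matrix with one independent column per task. A matrix of the same kind governs the estimation of a feature Gram matrix. Matrix concentration determines such norms only up to a logarithmic factor. We determine them up to universal constants, for independent columns with arbitrary and unrelated distributions in a Hilbert space. Moments of at least logarithmic order are determined by the longest column and a single deterministic direction. The expected norm is given by a dimension-free min–max formula. We obtain a deterministic two-sided formula for the complexity of the trace-norm ball, for every kernel, sample and choice of task counts. Its independent-entry case is the conjecture of Latała and Świątkowski. The Gaussian version extends the operator-norm theorem of Latała, van Handel and Youssef from independent entries to independent columns. Finally, Gram estimation under bounded leverage reduces to a tail bound for one fixed function at a time.

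## 1 Introduction

Trace-norm regularization couples $T$ prediction tasks by favoring predictors that span few directions. Suppose task $t$ has inputs $x_{t1},\dots,x_{tn_t}$ and a predictor $f_t$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H_0$ with kernel $k_0$. Put $Fe_t=f_t$ and $D_{\mathbf n}=\operatorname{diag}(n_1,\dots,n_T)$, and consider the ball
$$\mathfrak B_{\mathbf n}(\tau)=\{F:\|FD_{\mathbf n}^{-1/2}\|_*\le\tau\}.$$
Mohammadigohari (2026) uses this norm to regularize predictors composed of a shared representation and task heads. By trace duality, the empirical Rademacher complexity of the ball is
$$\widehat{\mathfrak R}_{\mathbf n}(\mathfrak B_{\mathbf n}(\tau))=\frac\tau T\,\mathbb E\|Z(\varepsilon)\|,\qquad Z(\varepsilon)e_t=\frac1{\sqrt{n_t}}\sum_{i=1}^{n_t}\varepsilon_{ti}k_0(\cdot,x_{ti}),\tag{1}$$
where the $\varepsilon_{ti}$ are independent random signs.

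This identity leaves the expectation unevaluated. The columns of $Z(\varepsilon)$ are independent, but their laws differ and their coordinates are dependent. Estimating a feature Gram matrix from reference inputs also leads to independent columns. For a general matrix $Z$ with independent columns $z_1,\dots,z_T$, the standard estimates are
$$\|\mathbb EZZ^*\|+\mathbb E\max_t|z_t|^2\ \lesssim\ \mathbb E\|Z\|^2\ \lesssim\ \|\mathbb EZZ^*\|+\log(2T)\,\mathbb E\max_t|z_t|^2.\tag{2}$$
Either end can be the correct order. We ask which property of the column distributions determines the answer.

Our main theorem shows that the column lengths and the one-dimensional marginals suffice. Let $\bar Z$ be obtained by setting to zero the columns longer than $2\mathbb E\max_t|z_t|$. Then
$$\mathbb E\|Z\|\asymp\mathbb E\max_t|z_t|+\sup_{k\ge1}\ \inf_{\dim E<k}\ \sup_{u\perp E,\ |u|\le1}\big(\mathbb E|\bar Z^*u|^{2+\log k}\big)^{1/(2+\log k)}.$$
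The subspace $E$ and the direction $u$ are deterministic, and the constants are universal. The columns need not be centered, symmetric or identically distributed, and no comparison between their moments is assumed.

**Contributions.**

- **Norms of matrices with independent columns.** We determine the expected norm and all moments of at least logarithmic order, for arbitrary column distributions.
- **Complexity of trace-norm predictors.** We evaluate (1) up to universal constants for every sample. The formula contains the Latała–Świątkowski conjecture.
- **Estimation of a Gram matrix.** We replace the product of leverage and a logarithm in the reference sample size by the larger of the leverage and a scalar sample size.

Sections 3 and 4 fix the notation and setting. Sections 5–7 state the results on norms, complexity and Gram estimation. The appendices contain the proofs.

## 2 Related work

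**Trace-norm multitask learning.** Maurer and Pontil (2013) bound the complexity by a covariance term and a logarithmic term, as on the right of (2). Yousefi et al. (2018) give localized bounds. Mohammadigohari (2026) bounds (1) by a Hilbert–Schmidt norm and shows that this can lose a factor $\sqrt T$. That paper also estimates the feature Gram by the matrix Chernoff inequality. We sharpen both estimates.

**Independent columns.** The upper bound in (2) goes back to Rudelson (1999); see also Tropp (2012). For identically distributed columns, the logarithm has been removed under log-concavity (Adamczak et al., 2010), tail or moment conditions (Srivastava and Vershynin, 2013; Tikhomirov, 2018) and Gaussianity (Koltchinskii and Lounici, 2017). Bandeira, Boedihardjo and van Handel (2023) treat general Gaussian matrices, with an error term that depends on the dimension. Our formula applies to every distribution, including those for which some or all of the logarithm is necessary.

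**Independent entries.** Seginer (2000) determined the expected norm for i.i.d. centered entries. Latała, van Handel and Youssef (2018), building on Bandeira and van Handel (2016), determined it for centered Gaussian entries with arbitrary variances. For weighted random signs, Latała and Świątkowski (2022) proved a lower bound and conjectured that it is sharp. The best upper bound known to us is that of Latała (2024), which proves the conjecture for weights in $\{0,1\}$ and loses a factor $\log\log\log n$ in general.

**Methods.** Lemma 2 splits multiplication by a random series into creation and annihilation operators. This device is classical in operator space theory (Haagerup and Pisier, 1993). We also recall, without having the text at hand, recent work of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang that uses it for matrix concentration. We claim no priority for that lemma.

Decoupling of sparse quadratic forms appears in Adamczak et al. (2010) and Tikhomirov (2018). Counting connected sets appears in Bilu and Linial (2006) and Latała (2024). Lemma 3 uses the exponential shifts of Miller, Peng and Xu (2013). The doubly exponential scales in Appendix A.4 follow Latała, van Handel and Youssef (2018), with adaptively chosen subspaces in place of their reordering of coordinates.

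## 3 Notation

Hilbert spaces are real and separable. We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|$, $\|\cdot\|_{\mathrm{HS}}$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and trace norms. For a random scalar, vector or operator $Y$, the symbol $\|Y\|_q$ denotes the $L^q$ norm of $|Y|$ or $\|Y\|$. It never denotes a Schatten norm.

The matrix $Z_J$ consists of the columns of $Z$ indexed by $J$. Its $k$th largest singular value is $s_k(Z_J)$, and
$$\Lambda_k(Z)=\max_{|J|\le k}\|Z_J\|.$$
Logarithms are natural. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ are universal.

## 4 Setting and sample operators

Throughout, $z_1,\dots,z_T$ are independent random vectors in a Hilbert space $\mathcal H$, and $Z:\mathbb R^T\to\mathcal H$ satisfies $Ze_t=z_t$. For fixed $u$,
$$|Z^*u|^2=\sum_t\langle z_t,u\rangle^2$$
is a sum of independent nonnegative scalars. The moments of such sums are known up to universal constants (Latała, 1997). Define
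$$\gamma(Z)=\sup_{k\ge1}\ \inf_{\dim E<k}\ \sup_{u\perp E,\ |u|\le1}\|Z^*u\|_{2+\log k},\tag{3}$$
where $k$ is an integer and $E$ is a deterministic subspace of $\mathcal H$. With the exponent fixed at $2$, the inner min–max would be the Courant–Fischer formula for the $k$th eigenvalue of $(\mathbb EZZ^*)^{1/2}$.

For the multitask problem, fix the inputs $x_{ti}$. The empirical complexity of a class $\mathcal F$ is
$$\widehat{\mathfrak R}_{\mathbf n}(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1T\sum_t\frac1{n_t}\sum_i\varepsilon_{ti}f_t(x_{ti}).$$
The expression being maximized equals $T^{-1}\langle Z(\varepsilon),FD_{\mathbf n}^{-1/2}\rangle_{\mathrm{HS}}$, which gives (1). We write $Z(b)$ for the matrix in (1) with real coefficients $b_{ti}$ in place of the signs. The empirical second-moment operator of task $t$ is
$$C_t=\frac1{n_t}\sum_ik_0(\cdot,x_{ti})\otimes k_0(\cdot,x_{ti}).$$

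## 5 The norm of a matrix with independent columns

### 5.1 Moments in a single direction

**Theorem 1 (One direction and one column determine the moments).** For every $q\ge\max\{2,\log\min(T,\dim\mathcal H)\}$,
$$\|Z\|_q\asymp\big\|\max_t|z_t|\big\|_q+\sup_{|u|\le1}\|Z^*u\|_q.$$

The proof is in Appendix A.3.

The lower bound is immediate. The upper bound moves the supremum over directions outside the expectation. A net of the sphere allows this when $q$ is of order $\dim\mathcal H$. Once the longest column is included, the logarithm of the dimension is enough.

The proof first shows that an unusually large norm is already visible on $q$ columns. Groups of at most $q/\log q$ columns are handled by counting connected sets. For the remaining sizes, we show that each neighborhood in the graph of correlated columns has at most $q$ large singular directions. A net of those directions has size $e^{O(q)}$.

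### 5.2 A dimension-free formula

**Theorem 2 (Expected norm for arbitrary independent columns).** Suppose $K=2\mathbb E\max_t|z_t|$ is finite, and let $\bar Z$ have columns $z_t\mathbf 1\{|z_t|\le K\}$. Then
$$\mathbb E\|Z\|\asymp K+\gamma(\bar Z).$$

The proof is in Appendix A.4.

The exponent in (3) reflects how often a deviation can occur. A deviation of probability about $1/k$ affects the expected norm when it is possible in about $k$ orthogonal directions. For upper bounds, one may remove columns instead of a subspace.

**Corollary 1 (Removing columns, and the Gaussian case).** For arbitrary independent columns,
$$\mathbb E\|Z\|\lesssim\mathbb E\max_t|z_t|+\max_{1\le k\le T}\ \min_{|I|<k}\ \sup_{|u|\le1}\|Z_{I^c}^*u\|_{2+2\log k}.\tag{4}$$
If $z_t\sim N(0,\Sigma_t)$, numbered so that $\|\Sigma_t\|$ is nonincreasing, then
$$\mathbb E\|Z\|\asymp\Big\|\sum_t\Sigma_t\Big\|^{1/2}+\max_t(\operatorname{Tr}\Sigma_t)^{1/2}+\max_t\sqrt{\|\Sigma_t\|\log(t+1)}.\tag{5}$$

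The proof is in Appendix B.1. The covariances in (5) need not commute. Diagonal covariances give the operator-norm theorem of Latała, van Handel and Youssef (2018).

## 6 Sharp complexity in a fixed input RKHS

For a set $I$ of tasks and $q\ge2$, let
$$\rho(I,q)=\max\Big\{\|Z(b)\|:\ |b_{ti}|\le1,\ \ \sum_{t,i}b_{ti}^2\le q,\ \ b_{ti}=0\text{ for }t\in I\Big\}.$$
Define the deterministic quantities
$$\sigma=\Big\|\sum_tC_t\Big\|^{1/2}+\max_t(\operatorname{Tr}C_t)^{1/2},\qquad\rho_*=\max_{1\le k\le T}\ \min_{|I|<k}\rho(I,2+\log k).$$

**Theorem 3 (Two-sided complexity of the trace-norm ball).** For every kernel, all positive task counts, every input sample and every $\tau\ge0$,
$$\widehat{\mathfrak R}_{\mathbf n}(\mathfrak B_{\mathbf n}(\tau))\asymp\frac\tau T(\sigma+\rho_*).$$

The proof is in Appendix B.2. If the inputs are random and independent across tasks, the columns in (1) remain independent. Theorem 2 then determines the expected complexity as well.

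**When does a logarithm appear?** Number the tasks so that $\|C_t\|$ is nonincreasing. Bounding $\|Z(b)\|$ by its Hilbert–Schmidt norm gives
$$\rho_*\le\max_t\sqrt{\|C_t\|(2+\log t)}.$$
Thus the logarithm multiplies at most the top eigenvalue of a task operator. By (5), this upper bound gives the exact order of the Gaussian complexity when it replaces $\rho_*$.

Random signs can give less. Suppose each task repeats one input $n$ times, and the $T$ kernel sections are orthonormal. Then $\sigma=2$ and $\rho_*\asymp\sqrt{\min\{n,\log(2T)\}}$. As $n$ varies, this example covers the whole range allowed by (2).

**Independent entries.** With the linear kernel, the vectors multiplying the signs in (1) are arbitrary. Multiples of coordinate vectors give the following statement.

**Corollary 2 (The Latała–Świątkowski conjecture).** For every real $n\times n$ matrix $(a_{ij})$,
$$\mathbb E\|(a_{ij}\varepsilon_{ij})\|\asymp\max_i|a_{i\cdot}|+\max_j|a_{\cdot j}|+\max_{1\le k\le n}\ \min_{|I|\le k}\ \sup_{|u|,|w|\le1}\Big\|\sum_{i,j\notin I}a_{ij}\varepsilon_{ij}u_iw_j\Big\|_{2+\log k}.$$

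The proof is also in Appendix B.2.

## 7 Reference samples for the feature Gram matrix

Let $\varphi:\mathcal X\to\mathbb R^p$ be a fixed feature map, and let $U,U_1,U_2,\dots$ be i.i.d. reference inputs. Put
$$Q=\mathbb E\varphi(U)\varphi(U)^\top,\qquad\widehat Q_m=\frac1m\sum_{j\le m}\varphi(U_j)\varphi(U_j)^\top.$$
Assume that $r=\operatorname{rank}Q\ge1$ and that $\varphi(U)\varphi(U)^\top\preceq LQ$ almost surely. The matrix Chernoff inequality gives relative accuracy $\eta$, with failure probability $\delta$, from $3L\eta^{-2}\log(2r/\delta)$ inputs.

**Theorem 4 (From one function to the whole span).** Let $0<\delta\le1/(2r)$ and $K\ge2$, and let $m_0\ge\max\{L,\log(1/\delta)\}$ be an integer. Suppose that each fixed $f=c^\top\varphi$ satisfies
$$\mathbb P\Big\{\frac1{m_0}\sum_{j\le m_0}f(U_j)^2>K\,\mathbb Ef(U)^2\Big\}\le\delta.\tag{6}$$
If $0<\eta<1$ and $m\ge C(K/\eta)^2\log(K/\eta)\,m_0$, then with probability at least $1-\delta$,
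$$(1-\eta)Q\preceq\widehat Q_m\preceq(1+\eta)Q.\tag{7}$$

The proof is in Appendix B.3.

Conversely, if (7) holds with probability at least $1-\delta$, then (6) holds with $m_0=m$ and $K=2$. For fixed accuracy, the scalar and matrix sample sizes therefore agree up to a constant factor, once both are required to be at least $\max\{L,\log(1/\delta)\}$.

On the event (7), the estimated penalty $\|\widehat Q_m^{1/2}AD_{\mathbf n}^{-1/2}\|_*$ is within factors $\sqrt{1\pm\eta}$ of the exact penalty for every coefficient matrix $A$. The fitting and generalization guarantees of Mohammadigohari (2026) use the reference sample only through this event. They consequently hold at the sample size of Theorem 4.

## 8 Discussion and conclusion

The norm of a matrix with independent columns is determined by its longest column and by scalar deviations in fixed directions. This gives the order of the trace-norm complexity on every sample, and identifies when the logarithm in Gram estimation is needed.

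We have not optimized the constants, and we do not claim that the variational formulas can be computed efficiently. Theorem 4 concerns function values in a fixed span. It leaves open Gram contributions of large rank, such as those involving derivatives, and whether the factor $\log(K/\eta)$ is necessary.

## Appendix A. Core proofs

**Appendix roadmap.** Appendix A.1 lists the cited inequalities, and Appendix A.2 proves three lemmas. Appendices A.3 and A.4 prove Theorems 1 and 2. Appendix B derives the consequences.

### A.1 Standard inequalities

Besides symmetrization and Gaussian concentration, we use the following facts. The first three are in Boucheron, Lugosi and Massart (2013). The fourth is due to Dilworth and Montgomery-Smith (1993).

- **(F1) Convex concentration.** If $g$ is convex and $L$-Lipschitz, then $\mathbb P\{g(\varepsilon)>\mathbb Eg(\varepsilon)+s\}\le e^{-s^2/(8L^2)}$.
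- **(F2) Efron–Stein.** If $Y$ is a function of independent variables and $Y_t$ does not depend on the $t$th variable, then $\operatorname{Var}Y\le\sum_t\mathbb E(Y-Y_t)^2$.
- **(F3) Moment comparison.** A scalar or Hilbert-valued sum $Y=\sum_i\varepsilon_iv_i$ satisfies $\|Y\|_2\le\sqrt2\|Y\|_1$, and $\|Y\|_q\le\sqrt{(q-1)/(p-1)}\,\|Y\|_p$ for $2\le p\le q$.
- **(F4) Rademacher moments.** For such a sum and $q\ge2$,
$$\|Y\|_q\asymp\mathbb E|Y|+\max\Big\{\Big|\sum_ib_iv_i\Big|:\ |b_i|\le1,\ \sum_ib_i^2\le q\Big\}.$$
For scalars, the second term dominates the first.

### A.2 Three lemmas

**Lemma 1 (From a tail bound to moments).** Suppose $|z_t|\le1$ and $\mathbb P\{\|Z\|>K\}\le e^{-s}$, where $s>0$. Then, for $p\ge1$,
$$\|Z\|_p\lesssim(K+1)\sqrt{1+p/s}.$$
The same holds for $Z^*u$ in place of $Z$, when $|u|\le1$.

*Proof.* Divide the columns into consecutive runs, closing a run as soon as its matrix has norm greater than $K$. Each run has squared norm at most $K^2+1$. Given the earlier runs, the next one closes with probability at most $e^{-s}$, by independence and because deleting columns cannot increase the norm.

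The number $N$ of closed runs therefore satisfies $\mathbb P\{N\ge j\}\le e^{-js}$, so $\|N\|_p\lesssim p/s$. Now use $\|Z\|^2\le(K^2+1)(N+1)$. For the last assertion, take the scalars $\langle z_t,u\rangle$ as columns. ∎

**Lemma 2 (Reduction to few columns).** Let $V$ be a deterministic matrix whose columns $v_t$ span a space of dimension at most $d$. For every integer $k\ge1$,
$$\Big\|\sum_t\varepsilon_tv_tv_t^*\Big\|_{2k}\le2d^{1/(2k)}\,\|V\|\,\Lambda_k(V).$$

*Proof.* Expand an $\mathcal H$-valued function of the signs as $f=\sum_Jf_J\prod_{t\in J}\varepsilon_t$. Multiplication by $Y=\sum_t\varepsilon_tv_tv_t^*$ is the operator $D+D^*$ on $L^2$, where
$$(Df)_J=\sum_{t\notin J}v_t\langle v_t,f_{J\cup\{t\}}\rangle.$$
If $f$ has degree at most $k$, then
$$\|Df\|_2^2\le\|V\|^2\sum_{|J|\le k}\sum_{t\in J}\langle v_t,f_J\rangle^2\le\|V\|^2\Lambda_k(V)^2\|f\|_2^2.$$
By duality, $D^*$ satisfies the same bound on functions of degree at most $k-1$. Applying $D+D^*$ a total of $k$ times to a constant unit vector $u$ gives
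$$\mathbb E|Y^ku|^2\le\big(2\|V\|\Lambda_k(V)\big)^{2k}.$$
Sum over an orthonormal basis of the span and use $\|Y\|^{2k}\le\operatorname{Tr}Y^{2k}$. ∎

**Lemma 3 (Decoupling into connected cells).** Let $q\ge2$ and $R=2\sqrt q\log q$. Let $G$ be a symmetric matrix indexed by a set $J$ with $|J|\le q$, with zero diagonal and rows of Euclidean norm at most $h$. Join $s$ and $t$ when $G_{st}\ne0$. Call $F\subseteq J$ a *cell* if some vertex of $F$ reaches every vertex of $F$ by a path inside $F$ of length at most $R$. For a uniformly random subset $I\subseteq J$,
$$\|G\|\le16h+4\,\mathbb E_I\max_{\text{cells }F\subseteq I}\|G_{J\setminus I,F}\|,$$
where an empty maximum is zero.

*Proof.* Independently of $I$, give each $o\in J$ an independent exponential variable $\delta_o$ of rate $\theta=q^{-1/2}$. For any $t\in J$, let $c_I(t)$ be the vertex $o\in I\cup\{t\}$ that maximizes
$$\delta_o-\operatorname{dist}_{I\cup\{t\}}(o,t),$$
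with distance taken in the induced graph. Almost surely there are no ties. Note that $c_I(t)$ does not depend on whether $t\in I$.

Put $F_o=\{s\in I:c_I(s)=o\}$. By the triangle inequality, a shortest path in $I$ from $o$ to $s\in F_o$ stays in $F_o$. Comparison with the candidate $s$ shows that its length is at most $\delta_o$. Thus all nonempty $F_o$ are cells, except with probability at most $qe^{-\theta R}=1/q$.

Let $s,t\in I$ be adjacent. They have the same center if the best score at $s$ exceeds every other score by more than $2$. For every real $a$,
$$\mathbb P\{\delta_o>a+2\}\ge e^{-2\theta}\,\mathbb P\{\delta_o>a\}.$$
Conditioning on the other shifts and summing over $o$ gives
$$\mathbb P\{c_I(s)\ne c_I(t)\mid I\}\le2\theta.\tag{8}$$

For each $s\in I$ with $c_I(s)\ne s$, fix a shortest path from $c_I(s)$ to $s$, and let $\pi(s)$ be its penultimate vertex. The path contains no other neighbor of $s$. Removing a neighbor $t\ne\pi(s)$ preserves the winning score at $s$ and increases no other score, so $c_{I\setminus\{t\}}(s)=c_I(s)$. If $c_I(s)=s$, this holds for every neighbor.

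Let $\chi_{ts}$ indicate that $c_{I\setminus\{t\}}(s)=c_{I\setminus\{t\}}(t)$. For adjacent $s,t\in I$, we have shown that $\chi_{ts}=0$ forces $t=\pi(s)$ or $c_I(s)\ne c_I(t)$.

Fix a unit vector $w$. Then
$$\tfrac14w^\top Gw=\mathbb E\sum_{t\in I}\ \sum_{s\in I\setminus\{t\}}G_{ts}w_tw_s.$$
The pairs with $t=\pi(s)$ have total absolute value at most $h$, by Cauchy–Schwarz and the disjointness of the sets $\pi^{-1}(t)$. Each row of $G$ has absolute sum at most $\sqrt q\,h$. By (8), the pairs with different centers have expected total absolute value at most $2h$. Inserting the factor $\chi_{ts}$ therefore changes the expectation by at most $3h$.

After this insertion, the inner sum does not depend on whether $t\in I$. The expectation hence equals
$$\mathbb E\sum_{t\notin I}\sum_{s\in I}G_{ts}w_tw_s\mathbf 1\{c_I(s)=c_I(t)\}.$$
This is a bilinear form of a block-diagonal matrix whose blocks are submatrices of the $G_{J\setminus I,F_o}$. The event that some nonempty $F_o$ is not a cell contributes at most $\|G\|/q\le h$. Taking absolute values and maximizing over $w$ completes the proof. ∎

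### A.3 Moments in a single direction

**Proposition 1 (Bounded columns).** For every $a\ge1$ there is a constant $C_a$ with the following property. Suppose $q\ge2$ and
$$|z_t|\le1,\qquad\sum_t\mathbb E|z_t|^2\le e^{aq},\qquad\sup_{|u|\le1}\|Z^*u\|_q\le1.$$
Then $\mathbb P\{\|Z\|>C_a\}\le e^{-aq}$.

*Proof.* Constants in this proof depend only on $a$. Replacing $(q,a)$ by $(\lfloor q\rfloor,2a)$, we may take $q$ to be an integer. For bounded $q$, Markov's inequality for $\|Z\|_{\mathrm{HS}}^2$ suffices, so we take $q$ large. Call an event *negligible* if its probability is $O(e^{-2aq})$.

The hypotheses give $\mathbb EZZ^*\preceq\mathrm{Id}$. A $1/2$-net of size $5^q$ also gives
$$\|Z^*P\|_q\le10\tag{9}$$
for every deterministic orthogonal projection $P$ of rank at most $q$.

Let $S_0$ be the sum of $z_tz_t^*$ over the columns with $|z_t|^2\le e^{-3aq}$. Independence gives $\mathbb E\|S_0-\mathbb ES_0\|_{\mathrm{HS}}^2\le e^{-2aq}$, so $\|S_0\|\le2$ outside a negligible event. We may therefore replace these columns by zero and assume
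$$\sum_t\mathbb P\{z_t\ne0\}\le e^{4aq}.\tag{10}$$

Let $M$ be the least number with $\mathbb P\{\|Z\|\le M\}\ge0.9$. Put
$$H=1+\|Z\|+M,\qquad m=\lfloor q/\log q\rfloor,\qquad R=2\sqrt q\log q.$$
Let $Z'$ be an independent copy of $Z$, and let $\widetilde Z=[Z,Z']$. Call two distinct columns *adjacent* if their inner product exceeds $1/q$ in absolute value.

For a set $J$ of at most $q$ columns, let $G^J$ be their Gram matrix with the diagonal and all nonadjacent entries set to zero. The removed diagonal has operator norm at most $1$. The removed off-diagonal part has Hilbert–Schmidt norm at most $1$.

**Step 1: groups of at most $m$ columns.** For any fixed $v$ with $|v|\le1$, the expected number of columns $z$ of $\widetilde Z$ with $|\langle z,v\rangle|>1/q$ is at most $2q^2$.

A connected set of $j$ nonzero columns carries a labelled copy of one of at most $4^j$ rooted trees. Sum over distinct labels and integrate out the leaves one at a time. By (10), the expected number of such sets is at most $2e^{4aq}(8q^2)^j$. The total over $j\le m$ is at most $e^{Cq}$.

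For a fixed index set $F$, its connectedness and the projection $P_F$ onto the span of its columns depend only on $\widetilde Z_F$. Conditioning on these columns and applying (9) gives
$$\mathbb E\sum_{F\text{ connected},\ |F|\le m}\|\widetilde Z_{F^c}^*P_F\|^q\le20^qe^{Cq}.$$
Outside a negligible event, all these norms are at most a constant. Singletons then give $|\widetilde Z^*z|\le C$ for every column $z$. For $|J|\le m$, Lemma 3 applied to $G^J$ gives
$$\|\widetilde Z_J\|^2\le C+C\|\widetilde Z_J\|.$$
Together with (10), this shows that the following event $\mathcal G$ has negligible complement:

- $\widetilde Z$ has at most $e^{6aq}$ nonzero columns;
- $|\widetilde Z^*z|\le C$ for each column $z$ of $\widetilde Z$;
- $\Lambda_m(\widetilde Z)\le C$.

The event $\mathcal G$ is invariant under every exchange of $z_t$ with $z_t'$.

**Step 2: a neighborhood has few large singular values.** Let $B_o$ be the ball of radius $R$ about $o$ in the adjacency graph of $Z$. We claim that, outside a negligible event,
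$$\max_os_q(Z_{B_o})^2\le C_1H.\tag{11}$$

Define a second graph on $\{1,\dots,T\}$ by joining $s$ and $t$ if one of $z_s,z_s'$ is adjacent to one of $z_t,z_t'$. Its balls $\widetilde B_o$ of radius $R$ contain $B_o$ and are invariant under exchanges. For self-adjoint $A$, put
$$\kappa(A)=\frac1q\sup_P\operatorname{Tr}(PA),$$
where $P$ ranges over orthogonal projections of rank at most $q$. This function is convex, is at most $\|A\|$, and is $q^{-1/2}$-Lipschitz in Hilbert–Schmidt norm.

Condition on a value of $Z$ for which (11) fails at $o$. Let $P$ project onto the top $q$ left singular vectors of $Z_{B_o}$. With conditional probability at least $1/2$, both $\operatorname{Tr}(PZ'Z'^*)\le4q$ and $\|Z'\|\le M$ hold. They imply
$$\kappa\Big(\sum_{t\in\widetilde B_o}(z_tz_t^*-z_t'z_t'^*)\Big)>C_1(1+\|\widetilde Z\|)-4.\tag{12}$$
It suffices to show that the occurrence of (12) for some $o$ is negligible.

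By exchange invariance, we may insert independent signs $\varepsilon_t$ in the sum and condition on $\widetilde Z\in\mathcal G$. The second graph then has degree at most $Cq^2$. For large $q$,
$$\log|\widetilde B_o|\le C\sqrt q\log^2q\le m.$$
Apply Lemma 2 with $k=m$ to the primed and unprimed sums. The conditional mean of the signed left side of (12) is at most $C\|\widetilde Z\|$.

On $\mathcal G$, the matrix $(\langle z_s,z_t\rangle^2)$ has row sums at most $C$. Hence, for all real coefficients $b_t$,
$$\Big\|\sum_tb_tz_tz_t^*\Big\|_{\mathrm{HS}}^2\le C\sum_tb_t^2,$$
and likewise for $Z'$. The signed left side of (12) is thus a convex, $Cq^{-1/2}$-Lipschitz function of the signs. By (F1), it exceeds its mean by $s$ with probability at most $e^{-s^2q/C}$. At most $e^{6aq}$ centers give a nonzero sum. A union bound proves (11) for large $C_1$.

**Step 3: groups of at most $q$ columns.** Let $I$ be a uniformly random subset of $\{1,\dots,T\}$, independent of $Z$. For $o\in I$ with $z_o\ne0$, let $B_o^I$ be the ball of radius $R$ in the graph induced on $I$. Let $P_o^I$ project onto the top $q$ left singular vectors of $Z_{B_o^I}$, or onto its range if the rank is smaller. This projection depends only on $I$ and $Z_I$. Define
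$$\zeta=\mathbb E_I\max_{o\in I,\ z_o\ne0}\|Z_{I^c}^*P_o^I\|.$$
Jensen's inequality, (9) and (10) give $\mathbb E\zeta^q\le10^qe^{4aq}$. Thus $\zeta\le C$ outside a negligible event.

Fix $Z$ and a set $J$ with $|J|\le q$. Every cell $F\subseteq I\cap J$ of nonzero columns lies in some $B_o^I\subseteq B_o$. Splitting the range of $Z_{B_o^I}$ by $P_o^I$ gives
$$\|G^J_{J\setminus I,F}\|\le1+\|Z_{I^c}^*Z_{B_o^I}\|\le1+\|Z\|\big(\|Z_{I^c}^*P_o^I\|+s_q(Z_{B_o})\big).$$
Now use Lemma 3, the row bound in $\mathcal G$, and (11). Outside a negligible event,
$$\Lambda_q(Z)\le C_2H^{3/4}.\tag{13}$$

**Step 4: all columns.** Condition on a value of $Z$ that satisfies (13) and $\|Z\|^2>C_3H^{7/4}$. Let $u$ be its top left singular vector. With conditional probability at least $1/2$, we have $|Z'^*u|^2\le4$, $\|Z'\|\le M$, and the analogue of (13) for $Z'$. Then $\|\widetilde Z\|\le H$ and $\Lambda_q(\widetilde Z)\le3C_2H^{3/4}$, so
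$$\|ZZ^*-Z'Z'^*\|>\frac{C_3-4}{3C_2}\,\|\widetilde Z\|\,\Lambda_q(\widetilde Z).$$
The right side is invariant under exchanges, so we may again insert signs on the left. On $\mathcal G$, Lemma 2 bounds the conditional $L^{2q}$ norm of the signed sum by $4e^{3a}\|\widetilde Z\|\Lambda_q(\widetilde Z)$. By Markov's inequality, the displayed event is negligible for large $C_3$.

Outside a negligible event we now have
$$\|Z\|^2\le C_3(1+\|Z\|+M)^{7/4},$$
and therefore $\|Z\|\le C(1+M)^{7/8}$. For large $q$, the exceptional probability is at most $e^{-aq}<0.1$. The definition of $M$ gives $M\le C(1+M)^{7/8}$. Hence $M$ is bounded by a constant, which proves the proposition. ∎

**Proof of Theorem 1.** Only the upper bound needs proof. Normalize its right side to be $1$. Put $Y_t=|z_t|\mathbf 1\{|z_t|>2\}$, and let $N$ count the nonzero $Y_t$.

Since $\mathbb P\{N=0\}\ge3/4$, restricting $\mathbb E\max_t|z_t|^q$ to the event $N=1$ gives $\sum_t\mathbb EY_t^q\le2$. In particular, $\mathbb EN\le2^{1-q}$. By Hölder's inequality and independence,
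$$\mathbb E\Big(\sum_tY_t\Big)^q\le\mathbb E\Big[N^{q-1}\sum_tY_t^q\Big]\le2\,\mathbb E(1+N)^q\le2\,\mathbb E2^{qN}\le2e^2.$$
This controls the long columns.

The columns $\frac12z_t\mathbf 1\{|z_t|\le2\}$ satisfy Proposition 1 with $a=1$, because their total expected squared length is at most $\min(T,\dim\mathcal H)$. Lemma 1 with $s=p=q$ completes the proof. ∎

### A.4 The dimension-free formula

**Proof of Theorem 2.** With probability at least $1/2$, no column is longer than $K$. Restricting $\mathbb E\max_t|z_t|$ to the event that exactly one column is longer gives
$$\mathbb E\|Z-\bar Z\|\le\sum_t\mathbb E|z_t|\mathbf 1\{|z_t|>K\}\le K.$$
Also $K\le2\mathbb E\|Z\|$ and $\|\bar Z\|\le\|Z\|$. It is therefore enough to prove, for $|z_t|\le1$, that
$$\gamma(Z)\lesssim1+\mathbb E\|Z\|\qquad\text{and}\qquad\mathbb E\|Z\|\lesssim1+\gamma(Z).$$

**Lower bound.** By Markov's inequality and Lemma 1, $\|Z\|_2\lesssim1+\mathbb E\|Z\|$. After scaling down, we may assume $|z_t|\le1$ and $\mathbb E\|Z\|^2\le1$. The term $k=1$ in (3) is then at most $1$.

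Let $k\ge2$. Suppose there are orthonormal vectors $u_1,\dots,u_k$ with
$$\mathbb P\{|Z^*u_j|^2>5\}>k^{-1/4}.$$
Set $Y=\sum_j\min\{1,(|Z^*u_j|^2-4)_+\}$, so that $\mathbb EY>k^{3/4}$. Replacing $z_t$ by zero changes $Y$ by at most $\sum_j\langle z_t,u_j\rangle^2\le1$. By (F2),
$$\operatorname{Var}Y\le\sum_{t,j}\mathbb E\langle z_t,u_j\rangle^2\le k.$$
Chebyshev's inequality gives
$$\mathbb P\{\|Z\|^2>4\}\ge\mathbb P\{Y>0\}\ge1-k^{-1/2}>1/4,$$
which contradicts $\mathbb E\|Z\|^2\le1$.

A maximal orthonormal family with this tail property therefore spans a space $E$ of dimension less than $k$. For every unit $u\perp E$, Lemma 1 with $s=\frac14\log k$ gives $\|Z^*u\|_{2+\log k}\le C$. Hence $\gamma(Z)\le C$.

**Upper bound: reductions.** Scale so that $|z_t|\le1$ and $\gamma(Z)<1$. In particular, $\mathbb EZZ^*\preceq\mathrm{Id}$.

Projecting the columns orthogonally cannot increase $\gamma$, since one can project the subspaces in (3) as well. By monotone convergence, we may assume $\dim\mathcal H<\infty$. Splitting the columns into two parts by independent fair coins costs a factor $2$ in expectation. We may therefore also assume that the law $\mu_t$ of $z_t$ gives mass at least $1/2$ to zero. By Lemma 1, it suffices to show $\|Z\|\le C$ with probability at least $1/2$.

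Put $N_0=1$, $N_1=100$, and $N_{j+1}=N_j^6$ for $j\ge1$. Let $q_j=2+\log N_j$. Choose subspaces $E_j$ with $\dim E_j<N_j$ and
$$\|Z^*u\|_{q_j}\le|u|\qquad(u\perp E_j).\tag{14}$$
Take $E_j=\mathcal H$ once $N_j>\dim\mathcal H$.

**Revealing the columns.** We construct increasing random subspaces $H_j\supseteq E_j$, with orthogonal projections $\Pi_j$ and $\dim H_j\le2N_j$. Start with $H_0=\{0\}$ and $H_1=E_1$. Define the level of a vector by
$$\ell(y)=\inf\{j\ge1:|\Pi_jy|>1/N_j\}.$$
In round $j$, reveal the indices and values of the columns of level $j$.

Each round tests the unrevealed columns for membership in a set determined by the earlier rounds. After round $j$, the unrevealed columns are therefore conditionally independent, with laws $\mu_t(\cdot\mid\ell>j)$. These laws are at most $2\mu_t$, because zero is never revealed.

By Markov's inequality,
$$\sum_t\mu_t\{\ell=j\}\le N_j^2\dim H_j\le2N_j^3.$$
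Round $j$ thus reveals at most $4N_j^3$ columns in conditional expectation. Stop and declare failure if it reveals more than $N_j^4$. This has conditional probability at most $4/N_j$.

Otherwise form
$$\Sigma_j=\sum_t\int\mathbf 1\{\min(\ell(y),\ell(z_t))=j\}\,yy^*\,d\mu_t(y).$$
This operator is known after round $j$, and its trace is at most $2N_j^3+N_j^4\le2N_j^4$. Let $H_{j+1}$ be spanned by $H_j$, $E_{j+1}$, the newly revealed columns, and the eigenvectors of $\Sigma_j$ with eigenvalue greater than $1/N_j$. Its dimension is at most
$$2N_j+N_{j+1}+N_j^4+2N_j^5\le2N_{j+1}.$$

If failure never occurs, every nonzero column has finite level. A column of level $j$ splits as
$$z_t=(\Pi_{j+1}-\Pi_{j-1})z_t+\Pi_{j-1}z_t.\tag{15}$$

**The first part of (15).** Let $Y_j$ have columns $(\mathrm{Id}-\Pi_{j-1})z_t\mathbf 1\{\ell(z_t)=j\}$, and condition on the rounds before $j$. These columns are independent, have length at most $1$, and have total expected squared length at most $4N_j^3\le e^{18q_{j-1}}$.

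For a unit vector $u$, put $u'=(\mathrm{Id}-\Pi_{j-1})u$, which is orthogonal to $E_{j-1}$. Split the unrevealed columns by fresh fair coins. Their conditional laws are at most $2\mu_t$, so each half of the sum of $\langle z_t,u'\rangle^2$ is stochastically dominated by the unconditional sum with $u'$ held fixed. Equation (14) gives the conditional bound $\|Y_j^*u\|_{q_{j-1}}\le2$.

Proposition 1, applied to $Y_j/2$ with $a=18$, now gives $\|Y_j\|\le C$ except with conditional probability at most $1/N_j$. The $Y_j$ use disjoint sets of columns, and their ranges are orthogonal when their indices differ by at least $2$. Separating even and odd indices gives
$$\Big\|\sum_jY_j\Big\|\le2\sup_j\|Y_j\|.$$

**The second part of (15).** Put
$$D_j(y)=\Pi_jyy^*\Pi_j-\Pi_{j-1}yy^*\Pi_{j-1},\qquad R_j=\sum_t\mathbf 1\{\ell(z_t)>j\}D_j(z_t).$$
By telescoping, the matrix formed by the second parts has squared norm $\|\sum_jR_j\|$, and $\sum_jR_j\succeq0$.

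Let $\bar R_j$ be the conditional mean of $R_j$ after round $j$. We have $\|D_j(y)\|_{\mathrm{HS}}\le|\Pi_jy|^2$, and unrevealed columns satisfy $|\Pi_jz_t|\le1/N_j$. Thus the conditional variance of $R_j$ in Hilbert–Schmidt norm is at most $2N_j^{-2}\dim H_j\le4/N_j$. Consequently,
$$\|R_j-\bar R_j\|\le N_j^{-1/4}$$
except with conditional probability at most $4N_j^{-1/2}$.

With $c_{tj}=1/\mu_t\{\ell>j\}$,
$$\sum_j\bar R_j=\sum_t\int\ \sum_{1\le j<\min(\ell(y),\ell(z_t))}c_{tj}D_j(y)\,d\mu_t(y).$$
The numbers $c_{tj}\in[1,2]$ are nondecreasing in $j$. Summation by parts gives
$$\sum_{1\le j<l}c_{tj}D_j(y)\preceq2\Pi_{l-1}yy^*\Pi_{l-1},\qquad\text{so}\qquad\sum_j\bar R_j\preceq2\sum_{l\ge1}\Pi_{l-1}\Sigma_l\Pi_{l-1}.$$

By construction, $\sum_l\Sigma_l\preceq\mathrm{Id}$ and $\|\Sigma_l^{1/2}(\mathrm{Id}-\Pi_{l+1})\|^2\le1/N_l$. For a unit vector $u$, write
$$\Pi_{l-1}u=u-(\Pi_{l+1}-\Pi_{l-1})u-(\mathrm{Id}-\Pi_{l+1})u.$$
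It follows that
$$\sum_{l\ge1}|\Sigma_l^{1/2}\Pi_{l-1}u|^2\le3\Big(1+2+\sum_{l\ge1}N_l^{-1}\Big)\le12.$$
Outside the exceptional events, the second part therefore has squared norm at most $25$.

The total exceptional probability, including failure of the construction, is at most
$$\sum_{j\ge1}\big(5N_j^{-1}+4N_j^{-1/2}\big)<\tfrac12.$$
Both parts of (15) have bounded norm on the remaining event. ∎

## Appendix B. Proofs of the consequences

### B.1 Removing columns and Gaussian columns

**Proof of Corollary 1.** Scale so that $K=1$ in Theorem 2. Fix an index $l\ge2$ in (3) and any set $I$ with $|I|<\sqrt l$. Let $E$ be spanned by the top $l-1$ eigenvectors of $\mathbb E\bar Z_I\bar Z_I^*$. This operator has trace at most $|I|$, so unit vectors $u\perp E$ satisfy
$$\mathbb E|\bar Z_I^*u|^2\le l^{-1/2}.$$
Markov's inequality and Lemma 1 give $\|\bar Z_I^*u\|_{2+\log l}\le C$.

Put $k=\lceil\sqrt l\rceil$. If $k\le T$, take for $I$ the minimizing set in (4). Otherwise take all columns. The term $l=1$ is bounded by the term $k=1$. Theorem 2 now gives (4).

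For Gaussian columns, take $I=\{1,\dots,k-1\}$. Gaussian concentration gives, for $|u|\le1$,
$$\|Z_{I^c}^*u\|_q\le\Big\|\sum_t\Sigma_t\Big\|^{1/2}+C\sqrt{q\|\Sigma_k\|}.$$
Together with a union bound, it also bounds $\mathbb E\max_t|z_t|$ by a constant times the last two terms of (5). This proves the upper bound.

For the lower bound, $\|Z\|$ dominates each $|Z^*u|$ and each $|z_t|$. The first and second moments of a Gaussian norm are comparable, which gives the first two terms. Projecting each of the first $k$ columns onto a top eigenvector of its covariance gives $k$ independent Gaussians of variance at least $\|\Sigma_k\|$. Their largest absolute value gives the third term. ∎

### B.2 Rademacher complexity and weighted signs

**Proof of Theorem 3.** Write $Z=Z(\varepsilon)$ and $\theta=\sigma+\rho_*$. By (1), we must show $\mathbb E\|Z\|\asymp\theta$.

*Upper bound.* Let $I_k$ attain the minimum in $\rho_*$ at index $k$. Rescaling $b$ shows that $\rho(I,2q)\le\sqrt2\rho(I,q)$. Hence (F4) gives
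$$\sup_{|u|\le1}\|Z_{I_k^c}^*u\|_{2+2\log k}\le C\theta,\qquad\|z_t\|_{2+\log k}\le C\theta\quad(t\notin I_k).$$

For each $t$, let $j(t)$ be the largest $j\ge0$ with $2^j\le T$ and $t\notin I_{2^j}$. It exists because $I_1$ is empty. Fewer than $2^{j+1}$ tasks have $j(t)=j$. For $s\ge e^2$, Markov's inequality therefore gives
$$\mathbb P\{\max_t|z_t|>Cs\theta\}\le\sum_{j\ge0}2^{j+1}s^{-2-j\log2}\le4s^{-2}.$$
Thus $\mathbb E\max_t|z_t|\lesssim\theta$, and (4) proves the upper bound.

*Lower bound.* Applying (F3) to $z_t$ and $Z^*u$ gives $\sigma\lesssim\mathbb E\|Z\|$. Fix $k\le T$, put $q=2+\log k$, and define
$$A=\min_{|I|<k}\ \sup_{|u|,|w|\le1}\Big\|\sum_{t\notin I}w_t\langle z_t,u\rangle\Big\|_q.\tag{16}$$
By the scalar case of (F4), $A\asymp\min_{|I|<k}\rho(I,q)$. We may assume $A>\sigma$.

By (F3), the terms with $|w_t|\le q^{-1/2}$ contribute at most $\sigma$ to the norm in (16). At most $q$ tasks remain. Selecting such groups successively produces $N=\lceil k/q\rceil$ Rademacher sums $Y_1,\dots,Y_N$ on disjoint groups of tasks, with
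$$|Y_j|\le\|Z\|,\qquad\|Y_j\|_q\ge A-\sigma.$$

Put $p=2+\log_3N$, so that $p\le q\le Cp$. Fact (F3) gives $\|Y_j\|_p\gtrsim A-\sigma$ and $\|Y_j\|_{2p}\le\sqrt3\|Y_j\|_p$. The Paley–Zygmund inequality yields
$$\mathbb P\{|Y_j|\ge\tfrac12\|Y_j\|_p\}\ge\tfrac9{16}3^{-p}=\frac1{16N}.$$
The $Y_j$ are independent, so $\mathbb E\|Z\|\gtrsim A-\sigma$. Maximizing over $k$ completes the proof. ∎

**Proof of Corollary 2.** Apply Theorem 3 with $z_j=\sum_i\varepsilon_{ij}a_{ij}e_i$. Then $\sigma$ is the sum of the first two terms in the corollary. Call the third term $\rho'$. Comparison with (16) gives $\rho'\lesssim\rho_*$, since deleting rows cannot increase the supremum.

It remains to show $\rho_*\lesssim\sigma+\rho'$. The indices $k\le2$ contribute $O(\sigma)$. For $k\ge3$, put $l=\lfloor\sqrt{k/3}\rfloor$, and let $I$ attain the minimum in $\rho'$ at index $l$. Delete the columns in $I$ and every column $j$ with $\sum_{i\in I}a_{ij}^2>\sigma^2/l$. At most $l+l^2<k$ columns are deleted.

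On the remaining columns, (F3) bounds the contribution of the rows in $I$ to (16) by
$$\sigma\sqrt{(2+\log k)/l}\lesssim\sigma.$$
Since $2+\log k\lesssim2+\log l$, the other rows contribute $O(\rho')$, again by (F3). ∎

### B.3 Gram estimation

**Proof of Theorem 4.** Almost surely $\varphi(U)$ lies in the range of $Q$. On this range, the vectors $y_j=Q^{-1/2}\varphi(U_j)$ satisfy $\mathbb Ey_jy_j^*=\mathrm{Id}$ and $|y_j|^2\le L\le m_0$. Let $Y_n=[y_1,\dots,y_n]$ and $k=\lceil\log(1/\delta)\rceil$. Then $\log r\le k\le m_0$ and $k\le3\log(1/\delta)$.

Lemma 1 and (6) give $\|Y_{m_0}^*u\|_{2k}\lesssim\sqrt{Km_0}$ for every unit $u$. Theorem 1 gives the same bound for $\|Y_{m_0}\|_{2k}$. Markov's inequality and Lemma 1 then give, for every real $j\ge1$,
$$\|Y_{m_0}\|_{4jk}\lesssim\sqrt{jKm_0}.\tag{17}$$
Splitting the sample into blocks of size at most $m_0$ also gives $\|Y_m\|_{4k}\lesssim\sqrt{Km}$.

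A uniformly random $m_0$-subset of $\{1,\dots,m\}$ contains a given $k$-set with probability
$$\binom{m_0}k\Big/\binom mk\ge\Big(\frac{m_0}{em}\Big)^k.$$
Apply this to a set attaining $\Lambda_k(Y_m)$. For every $s\ge1$,
$$\mathbb E\Lambda_k(Y_m)^s\le(em/m_0)^k\,\mathbb E\|Y_{m_0}\|^s.$$
Taking $j=\log(em/m_0)$ and $s=4jk$, we obtain from (17) that $\|\Lambda_k(Y_m)\|_{4k}\lesssim\sqrt{jKm_0}$.

Symmetrization, Lemma 2 and Cauchy–Schwarz now give
$$\Big\|\frac1mY_mY_m^*-\mathrm{Id}\Big\|_{2k}\le\frac{4r^{1/(2k)}}m\|Y_m\|_{4k}\|\Lambda_k(Y_m)\|_{4k}\lesssim K\sqrt{\frac{m_0}m\log\frac{em}{m_0}}.$$
The assumed sample size makes the left side at most $\eta/e$. By Markov's inequality, the deviation exceeds $\eta$ with probability at most $e^{-2k}\le\delta$. Multiplying on both sides by $Q^{1/2}$ gives (7). ∎
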